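# Optimal deterministic generalization bounds for deep ReLU networks via an all-unit margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagarajan and Kolter (2019) bound the test error of a deterministic ReLU network using five data-dependent terms. Four are small in practice. The fifth scales with the reciprocal of the smallest pre-activation, and they ask whether it can be removed. We determine how far their theorem can be improved.

Divide each pre-activation and each class-score difference by the norm of its gradient in the weights, and let $\kappa$ be the smallest ratio. We show that Gaussian weight noise of size $\sigma$ changes $\kappa$ by $O(\sigma\sqrt{\log n})$, for every ReLU network with $n$ units and every input. For $m$ examples and weights within distance $B$ of initialization, this gives test error $\tilde O(B^2/(\kappa^2m))$, with depth and width entering only through $\log n$. The minimax rate is $\Theta(B^2\log n/(\kappa^2m))$.

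Consequently, three of the five terms can be deleted. The pre-activation term, however, is necessary, even near a standard Gaussian initialization. Ignoring just two units per layer can make the bound tend to zero while the test error is 99%.

## 1 Introduction

Norm-based generalization bounds for deep networks typically contain the product of the spectral norms of the weight matrices. This product describes the worst way in which a perturbation could travel through the layers. On their training data, networks are usually far more stable, and one would like a guarantee that benefits from this stability.

Nagarajan and Kolter (2019) obtained such a guarantee for the trained network itself, without randomizing or compressing it. They require that, on the training set, the hidden layers and interlayer Jacobians have small norms and no pre-activation is near zero. They then transfer these conditions to test data one at a time. The pre-activation condition dominates their bound, and they single out its removal as the main direction for further work. To indicate the possible gain, they plot two unproved variants. One discards the worst 5% of the training examples, and the other uses the median pre-activation of each layer.

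In this paper, we give matching upper and lower bounds for this setting. We show that the conditions reduce to a single number, which is noise-resilient without any assumption. The resulting guarantee has the form of the classical margin bound for linear classifiers, and its rate is optimal. The 5% variant turns out to be valid at an additive cost of 0.05. The median variant is false.

## 2 Background and related work

For depth $D$, width $H$ and Frobenius distance $B$ from initialization, Theorem 4.1 of Nagarajan and Kolter (2019) bounds the test error by the training margin error plus

$$
\tilde O\!\left(\frac{DB\sqrt H}{\sqrt m}\max\{\mathcal B_{\rm layer},\mathcal B_{\text{jac-row}},\mathcal B_{\text{jac-spec}},\mathcal B_{\rm output},\mathcal B_{\rm preact}\}\right). \tag{1}
$$

The first three terms pay for transferring norm bounds to test data. They are sums and ratios of products of a few layer, Jacobian and weight norms, with denominators at least 1. Up to constants, the other two are

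$$
\mathcal B_{\rm preact}=\max_{d<D}\frac{\sum_{d'\le d}\zeta_{d/d'}\alpha_{d'-1}}{\sqrt H\,\gamma_d},\qquad 
\mathcal B_{\rm output}=\frac{\sum_{d\le D}\zeta_{D/d}\alpha_{d-1}}{\sqrt H\,\gamma_{\rm class}}.
$$

Here $\alpha_d$ bounds the norm of layer $d$ on the training set, $\zeta_{d/d'}$ bounds the row norms of an interlayer Jacobian, and $\gamma_d$ is the smallest pre-activation magnitude in layer $d$. The classification margin is $\gamma_{\rm class}$.

Earlier uses of noise-resilience apply to stochastic or compressed networks (Neyshabur et al., 2017; Arora et al., 2018). The later Jacobian-based ReLU bounds of Wei and Ma (2019) and Ledent et al. (2021) keep the inverse pre-activations, along with further layerwise terms.

Other bounds avoid the smallest pre-activation by using different information. The all-layer margin of Wei and Ma (2020) is defined by an optimization over perturbations of all layers. Their bound pays a sum over layers of entrywise $\ell_1$ norms, or of Frobenius norms multiplied by $\sqrt H$. Muthukumar and Sulam (2023) use products of norms of submatrices. Banerjee et al. (2020) and Lemire Paquin et al. (2026) derandomize under curvature assumptions. The lower bounds of Bartlett et al. (2017) and Golowich et al. (2018) concern classes defined by weight norms, so they do not address the data-dependent conditions in (1).

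Our margin has precedents. Elsayed et al. (2018) normalize class-score differences by gradient norms. Croce et al. (2019) normalize pre-activations by their *input* gradients to certify robustness. The strategy of seeking one margin that is stable for all networks comes from Wei and Ma (2020).

**Our contributions.** We prove a perturbation theorem that holds for every ReLU network (Theorem 3.1), and deduce a bound with no polynomial factor in depth or width (Theorem 3.2). We then prove three lower bounds. The first determines the minimax rate up to constants (Theorem 4.1). The second shows that our dependence on depth, layer norms, Jacobian norms and pre-activations is jointly optimal up to logarithms (Theorem 4.2). The third shows that the pre-activation term is necessary at Gaussian initialization, up to the point where the sample size reaches the number of weights in a layer (Theorem 4.3).

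## 3 A margin that is always noise-resilient

**Notation.** A network has weights $\mathcal W=(W_1,\dots,W_D)$, arbitrary widths, and at least two outputs. Let $n$ count its hidden and output units. On input $x$,

$$f^0=x,\qquad g^d=W_df^{d-1},\qquad f^d=\phi(g^d)\quad(d<D),$$

where $\phi$ is the ReLU. The output is $g^D$. Put $A_d=\operatorname{diag}(\mathbf 1[g^d>0])$. The interlayer Jacobians are

$$J^{d/d}=I,\qquad J^{d/d'}=W_dA_{d-1}\cdots W_{d'+1}A_{d'}.$$

The initialization $\mathcal Z$ is independent of the sample $S\sim\mathcal D^m$. We write $\operatorname{err}(\mathcal W)$ for the test error, counting ties as errors. Unmarked norms are Euclidean, with a collection of matrices treated as one vector, and $\|\cdot\|_2$ is the spectral norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 3.1 The all-unit margin

**Decisions of a network.** On an example $(x,y)$, we call the following numbers *decisions*:

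- each hidden pre-activation $g^d[h]$, which has level $d$;
- each score difference $g^D[y]-g^D[j]$ with $j\ne y$, which has level $D$.

There are at most $n$ decisions. A decision $u$ of level $d$ has the form $g_u=c_u^\top g^d$. Let $G_u$ be the norm of its backpropagation gradient with respect to all the weights:

$$
G_u^2=\|\nabla g_u\|^2=\sum_{d'\le d}\|c_u^\top J^{d/d'}\|^2\,\|f^{d'-1}\|^2. \tag{2}
$$

Set $r_u=|g_u|/G_u$ for hidden decisions and $r_u=g_u/G_u$ for score differences, with $r_u=0$ if $G_u=0$. The *all-unit margin* is

$$\kappa(\mathcal W,x,y)=\max\{0,\min_u r_u\}.$$

It is the first-order estimate of how far the weights must move to change some decision, and it can be computed exactly by backpropagation.

**Theorem statements.** Even with the activation states fixed, a decision is a polynomial of degree up to $D$ in the weights. Nevertheless, $\kappa$ responds to noise as it would if every decision were linear.

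**Theorem 3.1.** *For every network $\mathcal W$, example $(x,y)$, $\sigma>0$ and $\eta\in(0,1)$,*

$$
\Pr_{\mathcal U\sim\mathcal N(0,\sigma^2I)}\Big[\,|\kappa(\mathcal W+\mathcal U,x,y)-\kappa(\mathcal W,x,y)|>20\sigma\sqrt{2\ln(4n/\eta)}\,\Big]\le\eta .
$$

The proof (Appendix B) rests on one observation. If every unit of layer $d$ has $r_u\ge r$, then

$$
\sum_h\|\nabla f^d[h]\|^2\le \|f^d\|^2/r^2. \tag{3}
$$

The left side governs how noise in the next weight matrix disturbs later *gradients*. The right side is a multiple of the factor that layer $d$ already contributes to those gradients in (2). Summed over layers, the variance of the disturbance is therefore $O(\sigma^2G_u^2/r^2)$, whatever the depth and width.

Since Theorem 3.1 applies to test inputs as well, no auxiliary condition has to be generalized. One application of the PAC-Bayesian theorem gives the following bound (Appendix C).

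**Theorem 3.2.** *Let $m\ge2$. With probability at least $1-\delta$ over $S$, for all $\mathcal W$ and all $\kappa_\star>0$,*

$$\operatorname{err}(\mathcal W)\le p+O(\sqrt{p\varepsilon}+\varepsilon),$$

*where $p$ is the fraction of training examples with $\kappa(\mathcal W,x,y)<\kappa_\star$, and*

$$
\varepsilon=\frac1m\left(\frac{\|\mathcal W-\mathcal Z\|^2\ln(nm)}{\kappa_\star^2}+\ln\frac{m(2+|\ln\kappa_\star|)}{\delta}\right).
$$

**Comparison with (1).** By (2), every training example with classification margin at least $\gamma_{\rm class}$ satisfies

$$1/\kappa=O\big(\sqrt H\max\{\mathcal B_{\rm preact},\mathcal B_{\rm output}\}\big).$$

Theorem 3.2 thus deletes the first three terms of (1), and with them the polynomial dependence on width. It also deletes the leading factor $D$, and gives the rate $1/m$ when $p=0$. Discarding 5% of the examples adds at most 0.05 to $p$.

For a simpler comparison, let $\alpha,\zeta\ge1$ and $0<\gamma\le1$. Call $\mathcal W$ *$(\alpha,\zeta,\gamma)$-regular* at $(x,y)$ if:

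- $\|f^d\|\le\alpha$ for $0\le d<D$;
- every row of every $J^{d/d'}$ has norm at most $\zeta$;
- every hidden pre-activation has magnitude at least $\gamma$;
- the classification margin is at least 1.

Regularity implies $\kappa\ge\gamma/(2\sqrt D\zeta\alpha)$. For networks within distance $B$ of $\mathcal Z$ that are regular on $S$, a small constant error therefore needs only

$$
m=\tilde O\big(1+D\zeta^2\alpha^2B^2/\gamma^2\big) \tag{4}
$$

examples. Substituting the same values into (1) gives $D^4$ in place of $D$, together with terms proportional to $H$.

## 4 Lower bounds for ReLU networks

Our constructions have two classes, which we identify with $\pm1$. Call a distribution *$(B,\kappa_\star)$-separable* if some $\mathcal W$ with $\|\mathcal W-\mathcal Z\|\le B$ has $\kappa(\mathcal W,x,y)\ge\kappa_\star$ almost surely.

**Theorem 4.1.**

*(a) For every architecture with $n$ units and every $\mathcal Z,B,\kappa_\star$, some learner has expected error $O(B^2\ln n/(\kappa_\star^2m))$ on all $(B,\kappa_\star)$-separable distributions.*

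*(b) For all $n\ge5$ and $B\ge16\kappa_\star$, there are an architecture with $n$ units and a $\mathcal Z$ such that every learner has expected error*

$$\Omega\big(\min\{1,\;B^2\ln n/(\kappa_\star^2m)\}\big)$$

*on some $(B,\kappa_\star)$-separable distribution.*

The proof is in Appendix D. Even the factor $\ln n$ is necessary. Part (b) uses one hidden layer, so at a given all-unit margin, depth does not increase the worst-case sample complexity.

Next we show that each factor in (4) is needed. The classification margin stays equal to 1 here, so the dependence on $\gamma$ comes from the hidden units.

**Theorem 4.2.** *Let $\alpha,\zeta\ge1$, $0<\gamma\le1$, $M\ge2$ and $D\ge2\lceil\log_2(1/\gamma)\rceil+4$. There are a depth-$D$ architecture, a $\mathcal Z$ and $M$ inputs with the following property. For every labeling, some $\mathcal W$ is $(O(\alpha),O(\zeta),\gamma)$-regular at all $M$ examples and satisfies*

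$$\|\mathcal W-\mathcal Z\|^2\le\frac{2M\gamma^2}{D\zeta^2\alpha^2}.$$

The proof is in Appendix E. At distance $B$, these networks shatter $\Omega(D\zeta^2\alpha^2B^2/\gamma^2)$ points. By Lemma A.4, every learner needs that many examples, up to a constant.

**Gaussian initialization.** The last two lower bounds choose $\mathcal Z$ and do not restrict spectral norms. One might hope to do better when the initialization is random, all spectral norms are small, and very few pre-activations are near zero. Our last theorem rules this out. In it and its corollary, $\tilde O$ hides only a fixed power of $\ln H$.

**Theorem 4.3.** *There is an absolute constant $C$ such that the following holds. Let*

$$H\ge C,\qquad 0<\gamma\le H^{-1/2},\qquad C\ln(1/\gamma)\le D\le H,\qquad 1\le M\le H^2/64.$$

*Consider depth-$D$ networks with input dimension and width $H$. Let $\mathcal Z$ have independent $\mathcal N(0,\nu/H)$ entries, where $\nu\in[1,2]$. There are $M$ fixed inputs such that, with probability at least $1-1/H$ over $\mathcal Z$, every labeling admits a $\mathcal W$ with these properties at all $M$ examples:*

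1. *$\|\mathcal W-\mathcal Z\|^2=\tilde O(D+M\gamma^2)$.*
2. *All of $\|f^d\|$, $\|W_d\|_2$ and $\|J^{d/d'}\|_2$ are $\tilde O(1)$.*
3. *The classification margin is 1.*
4. *Every hidden pre-activation has magnitude at least $\gamma$. In each layer, all but two have magnitude at least $H^{-1/2}$.*

Given property 2, the scale $H^{-1/2}$ is, up to logarithms, the largest that a typical pre-activation can have. For $D=\Theta(\ln H)$ and $\gamma^{-2}\le M\le H^2/64$, the theorem shatters $\tilde\Omega(B^2/\gamma^2)$ points, which matches (4).

The construction (Appendix F) stores the labels in the low-order digits of a sum of first-layer units. Later layers extract a digit by folding, as in the constructions of Telgarsky (2016) and Bartlett et al. (2019). They then amplify it from $\pm\gamma$ to $\pm1$. The amplification does not show up in the Jacobians, because on each input every second amplifying unit is inactive.

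**Corollary 4.4.** *For large $H$, there are a fixed distribution and a depth $D=O(\ln H)$ such that the following holds with probability at least $1-1/H$ over the Gaussian initialization. For every sample of size $m\le H^2/10^4$, some network has training margin 1 and test error at least $0.99$. Yet for this network, (1) is $\tilde O(\sqrt{H/m})$ if the smallest pre-activation magnitude of each layer, on each input, is replaced by the third smallest or by the median.*

At $m=\lfloor H^2/10^4\rfloor$, the modified bound tends to zero. Any valid bound based only on these modified statistics must be vacuous on this example, although the network has just $O(m\ln m)$ weights.

## 5 Summary and future work

We identified the sample complexity implied by the conditions of Nagarajan and Kolter (2019). It is governed by one gradient-normalized margin, which is noise-resilient in every ReLU network. The polynomial width dependence of their bound can be removed, and its depth factor in the sample complexity drops from $D^4$ to the optimal $D$. The dependence on the smallest pre-activation is necessary.

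The all-unit margin is small whenever a pre-activation is small relative to its gradient, so we do not claim numerically useful bounds for networks trained in the usual way. We also do not claim that SGD finds our counterexamples. Our lower bounds show that further progress needs additional information, such as properties of the training algorithm or the behavior of the network after some units change state.

# Appendix

## A Useful lemmas

The results in this section are standard.

**A vector martingale bound.** We use the hyperbolic cosine method of Pinelis (1994).

**Lemma A.1.** *Let $\xi_1,\dots,\xi_T$ be independent $\mathcal N(0,\sigma^2)$ variables. Let $a_t$ be a Euclidean vector determined by $\xi_1,\dots,\xi_{t-1}$. For fixed $V\ge0$ and $\tau>0$,*

$$
\Pr\Big[\big\|\textstyle\sum_t\xi_ta_t\big\|>\tau\sqrt V\ \text{ and }\ \sum_t\|a_t\|^2\le V\Big]\le2e^{-\tau^2/(2\sigma^2)}.
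$$

*Proof.* The case $V=0$ is trivial. Since $s\mapsto\cosh\sqrt s$ is convex, the average of $\cosh\|v+w\|$ and $\cosh\|v-w\|$ is largest, for given norms, when $v$ and $w$ are parallel. It is therefore at most $\cosh\|v\|\cosh\|w\|$.

Each $\xi_t$ is symmetric, and $\mathbb E\cosh(s\xi_t)=e^{s^2\sigma^2/2}$. Hence

$$\cosh\Big(\lambda\big\|\textstyle\sum_{i\le t}\xi_ia_i\big\|\Big)\exp\Big(-\frac{\lambda^2\sigma^2}{2}\sum_{i\le t}\|a_i\|^2\Big)$$

is a supermartingale starting at 1. Take $\lambda=\tau/(\sigma^2\sqrt V)$. On the stated event, its final value is at least $\frac12e^{\tau^2/(2\sigma^2)}$. Apply Markov's inequality. ∎

**The PAC-Bayesian theorem.**

**Lemma A.2** (Seeger, 2002; McAllester, 2003). *Fix a prior $P$ and a $\{0,1\}$-valued loss. With probability at least $1-\delta$, the expected test and training losses of every posterior $Q$ satisfy*

$$\ell_{\mathcal D}(Q)\le\ell_S(Q)+\sqrt{2c\,\ell_S(Q)}+2c,\qquad c=\frac{KL(Q\|P)+\ln((m+1)/\delta)}m.$$

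We always use $P=\mathcal N(\mathcal Z,\sigma^2I)$ and $Q=\mathcal N(\mathcal W,\sigma^2I)$, for which $KL(Q\|P)=\|\mathcal W-\mathcal Z\|^2/(2\sigma^2)$.

**Spectral norm of a random matrix.**

**Lemma A.3** (Vershynin, 2018, Theorem 4.4.5). *Suppose a matrix has at most $H$ rows and columns, and independent centered entries of sub-Gaussian norm at most $s$. Its spectral norm is $O(s\sqrt H)$ with probability at least $1-2e^{-H}$.*

**From shattering to error.**

**Lemma A.4** (after Ehrenfeucht et al., 1989). *Given $M\ge2$ inputs and a sample size $m$, there is a distribution on these inputs under which every learner has expected error at least $\min\{M-1,2m\}/(8m)$ for some labeling.*

*Proof.* Give mass $1/(2m)$ to each of $\min\{M-1,2m\}$ inputs, and the remaining mass to one more. Label the inputs uniformly at random. Each input of the first kind is unseen with probability at least $1/2$, and is then misclassified with probability $1/2$. ∎

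## B Proof for Theorem 3.1

Fix $\mathcal W,x,y$, and put $\tau=\sigma\sqrt{2\ln(4n/\eta)}$. A tilde denotes a quantity evaluated at $\mathcal W+\mathcal U$.

### B.1 Main lemma

**Lemma B.1.** *Let $r\ge8\tau$ and $d_*\le D$. Suppose every decision of level below $d_*$ has $r_u\ge r$. With probability at least $1-\eta$, every decision of level at most $d_*$ satisfies*

$$
|\tilde g_u-g_u|\le2\tau G_u,\qquad\|\nabla\tilde g_u-\nabla g_u\|\le\frac{4\tau}rG_u. \tag{5}
$$

*Proof.* As in Nagarajan and Kolter (2019), we first freeze the activation states. Define polynomials in $\mathcal U$ by

$$\hat f^0=x,\qquad\hat g^d=(W_d+U_d)\hat f^{d-1},\qquad\hat f^d=A_d\hat g^d.$$

**Two exact identities.** We have $\hat g^1-g^1=U_1x$, and for $d\ge2$,

$$\hat g^d-g^d=U_d\hat f^{d-1}+W_dA_{d-1}(\hat g^{d-1}-g^{d-1}).$$

For a decision $u$ of level $d$, let $v^{d'}=(J^{d/d'})^\top c_u$. This vector does not depend on $\mathcal U$. Unrolling the recursion gives

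$$
\hat g_u-g_u=X_u:=\sum_{d'\le d}\sum_{i,j}U_{d'}[i,j]\;v^{d'}[i]\,\hat f^{d'-1}[j].
$$

This identity holds for all $\mathcal U$, so we may differentiate it. The $d'$th block of $\nabla g_u$ is $v^{d'}(f^{d'-1})^\top$. Therefore

$$\nabla\hat g_u-\nabla g_u=R_u+Y_u,$$

where $R_u$ has blocks $v^{d'}(\hat f^{d'-1}-f^{d'-1})^\top$ for $d'\le d$, and

$$
Y_u:=\sum_{d'\le d}\sum_{i,j}U_{d'}[i,j]\;v^{d'}[i]\,\nabla\hat f^{d'-1}[j].
$$

**The good event.** Reveal the entries of $\mathcal U$ one at a time, in order of layer. In $X_u$ and $Y_u$, the coefficient of an entry depends only on earlier layers. The sums of squared norms of the coefficients are

$$
V_u^X=\sum_{d'\le d}\|v^{d'}\|^2\|\hat f^{d'-1}\|^2,\qquad V_u^Y=\sum_{d'\le d}\|v^{d'}\|^2\sum_j\|\nabla\hat f^{d'-1}[j]\|^2.
$$

Apply Lemma A.1 twice for each decision. Each application fails with probability at most $\eta/(2n)$. So, with probability at least $1-\eta$, both of the following implications hold for every $u$:

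$$
V_u^X\le4G_u^2\ \Rightarrow\ |X_u|\le2\tau G_u,\qquad 
V_u^Y\le\frac{4G_u^2}{r^2}\ \Rightarrow\ \|Y_u\|\le\frac{2\tau}rG_u. \tag{6}
$$

**Induction on the level.** Assume (6). Let $d\le d_*$, and suppose (5) holds at all levels below $d$. A hidden unit $w$ at such a level has $g_w\ne0$ and $G_w\le|g_w|/r$. Hence

$$|\tilde g_w-g_w|\le\frac{2\tau}r|g_w|<|g_w|,\qquad\|\nabla\tilde g_w\|\le2G_w\le\frac{2|g_w|}r.$$

No such unit changes state. The frozen and perturbed networks thus have the same decisions and gradients through level $d$. Squaring and summing over the active units of a layer $e<d$ gives

$$
\|\hat f^e-f^e\|\le\frac{2\tau}r\|f^e\|,\qquad\sum_j\|\nabla\hat f^e[j]\|^2\le\frac4{r^2}\|f^e\|^2.
$$

Both inequalities are trivial for $e=0$, which covers the base case $d=1$. By (2), each decision $u$ of level $d$ now satisfies

$$V_u^X\le4G_u^2,\qquad V_u^Y\le4G_u^2/r^2,\qquad\|R_u\|\le2\tau G_u/r.$$

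Together with (6), these prove (5) at level $d$. ∎

### B.2 Completing the proof

**Case $\kappa\ge8\tau$.** Apply Lemma B.1 with $r=\kappa$ and $d_*=D$. Every decision satisfies

$$\tilde r_u\ge\frac{\kappa-2\tau}{1+4\tau/\kappa}\ge\kappa-6\tau.$$

A decision with $r_u=\kappa$ also satisfies

$$\tilde r_u\le\frac{\kappa+2\tau}{1-4\tau/\kappa}\le\kappa+12\tau.$$

Thus $|\tilde\kappa-\kappa|\le12\tau$.

**Case $\kappa<8\tau$.** Choose a decision $u$ of lowest level with $r_u<8\tau$. Apply Lemma B.1 with $r=8\tau$ and with $d_*$ equal to that level. If $G_u=0$, then (5) gives $\tilde G_u=0$, so $\tilde r_u=0$. Otherwise $\tilde G_u\ge G_u/2$, and $\tilde r_u\le2(8\tau+2\tau)$. Both $\kappa$ and $\tilde\kappa$ therefore lie in $[0,20\tau]$. ∎

## C Proof for Theorem 3.2

We use the pointwise derandomization argument of McAllester (2003) and Nagarajan and Kolter (2019). First fix $\kappa_\star$. Take $\eta=1/m$, and choose $\sigma$ so that

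$$20\sigma\sqrt{2\ln(4nm)}=\kappa_\star/3.$$

Consider the loss $\mathbf 1[\kappa<\kappa_\star/2]$. If $\mathcal W$ errs on an example, its all-unit margin there is 0. By Theorem 3.1, the perturbed network then has loss 1 with probability at least $1-1/m$. If the margin is at least $\kappa_\star$, the perturbed network has loss 1 with probability at most $1/m$. Hence

$$\operatorname{err}(\mathcal W)\le\ell_{\mathcal D}(Q)+1/m,\qquad\ell_S(Q)\le p+1/m.$$

Lemma A.2 now gives the claim for this $\kappa_\star$, since

$$KL(Q\|P)=3600\,\|\mathcal W-\mathcal Z\|^2\ln(4nm)/\kappa_\star^2.$$

Apply this result to every $\kappa_\star=2^j$, $j\in\mathbb Z$, with failure probability $\delta/(4(1+|j|)^2)$. These probabilities sum to less than $\delta$. Rounding an arbitrary $\kappa_\star$ down to a power of two does not increase $p$, and changes $\varepsilon$ by at most a constant factor. ∎

## D Proof for Theorem 4.1

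**Upper bound.** Choose $\sigma$ so that $20\sigma\sqrt{2\ln(16n)}=\kappa_\star/2$. Run weighted majority (Littlestone and Warmuth, 1994) through the sample, using all networks as experts and $P$ as the initial weighting. Predict the label of largest weight. After each mistake, halve the weight of every expert that was wrong.

Each mistake multiplies the total weight by at most $3/4$. Suppose there are $T$ mistakes, and let $N(\mathcal W')$ count those rounds among them on which $\mathcal W'$ was wrong. Center $Q$ at a separating network. Theorem 3.1 with $\eta=1/4$ gives $\mathbb E_QN\le T/4$. By a change of measure and Jensen's inequality,

$$T\ln\tfrac34\ \ge\ \ln\mathbb E_P2^{-N}\ \ge\ -\tfrac T4\ln2-KL(Q\|P).$$

So $T\le9KL(Q\|P)=O(B^2\ln n/\kappa_\star^2)$. Output the predictor used in a uniformly random round. Its expected test error is $\mathbb E T/m$.

**Lower bound.** Set

$$\gamma=4\kappa_\star,\qquad k=\lfloor B^2/(4\gamma^2)\rfloor\ge4,\qquad l=\lfloor\log_2(n-3)\rfloor.$$

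The inputs are $x_{ij}=(e_i,e_j)\in\mathbb R^{k+l}$. Under $\mathcal Z$, the single hidden layer consists of:

- a unit for each $c\in\{\pm1\}^l$, with weight $-\gamma$ on each of the first $k$ coordinates and weight $(c_j-1)\gamma$ on coordinate $k+j$;
- a default unit, with weight $\gamma$ on each of the first $k$ coordinates;
- any spare units, with weight $-\gamma$ on each of the first $k$ coordinates.

The first output is $2\gamma\sum_cf_c-\gamma f_{\rm default}$. The second output, and all unspecified weights, are zero.

Given labels $y_{ij}$, add $2\gamma$ to the weight from coordinate $i$ to the unit $c=(y_{i1},\dots,y_{il})$, for each $i\le k$. The squared distance moved is $4\gamma^2k\le B^2$.

On $x_{ij}$, this unit has pre-activation $y_{ij}\gamma$. Every other non-default unit has pre-activation at most $-\gamma$. The first output is therefore $y_{ij}\gamma^2$. Hidden decisions have $G_u=\sqrt2$. By (2), the score difference has $G_u^2\le10\gamma^2+4\gamma^2$. Thus $\kappa\ge\gamma/\sqrt{14}\ge\kappa_\star$.

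Every labeling of these $kl=\Omega(B^2\ln n/\kappa_\star^2)$ inputs is realized with the required margin. Apply Lemma A.4. ∎

## E Proof for Theorem 4.2

### E.1 Amplification with bounded Jacobians

Suppose a layer contains a *constant unit* of value 1 and a *signal unit* with pre-activation $s_0\in\{\pm\gamma\}$, where $\gamma\le1$. In each following layer, copy the constant unit and use it to set

$$
s_{t+1}=a_{t+1}-\frac{2a_{t+1}}{a_t}\phi(s_t),\qquad a_t=\min\{2^t\gamma,1\}. \tag{7}
$$

**Lemma E.1.** *We have $s_t=(-1)^t\operatorname{sign}(s_0)\,a_t$. The Jacobian between the (constant, signal) pairs of any two of these layers has entries of magnitude at most 5.*

*Proof.* The formula follows by induction. The Jacobian of one step is $\begin{pmatrix}1&0\\a_{t+1}&w_t\end{pmatrix}$, where $|w_t|\le4$ and $w_t=0$ if $s_t<0$. The signs alternate, so $w_tw_{t-1}=0$. A product of two or more consecutive steps, ending with step $t$, thus has bottom row $(a_{t+1}+w_ta_t,\,0)$. ∎

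We continue (7) to the output layer, whose outputs are $(s_T,0)$. If $T\ge\log_2(1/\gamma)$, then $|s_T|=1$. We need to realize all labelings, so the fixed sign $(-1)^T$ is harmless: when $T$ is odd, start from the negated labels. It therefore suffices to produce $s_0=y\gamma$.

### E.2 The construction

Let

$$T=\lceil\log_2(1/\gamma)\rceil+1,\qquad L=D-1-T\ge D/2,\qquad\epsilon=\gamma/(L\zeta\alpha).$$

The inputs are $x_j=\alpha e_j\in\mathbb R^M$, with labels $y_j$. Each of the first $L$ layers has $M$ carrier units, with outputs $p^d_i$, and one accumulator, with output $b^d$. Starting from $p^0=x$, set

$$p_i^d=\phi\Big(p_i^{d-1}-\sum_{i'\ne i}p_{i'}^{d-1}\Big),$$

$$b^1=\phi\Big(\sum_i(2+\epsilon y_i)p_i^0\Big),\qquad b^d=\phi\Big(b^{d-1}+\epsilon\sum_iy_ip_i^{d-1}\Big)\quad(d\ge2).$$

On $x_j$, carrier $j$ has pre-activation $\alpha$, and the other carriers have pre-activation $-\alpha$. Also $b^d=2\alpha+d\epsilon\alpha y_j\in[\alpha,3\alpha]$.

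Layer $L+1$ contains the constant unit $\alpha^{-1}\sum_ip_i^L=1$ and the signal

$$s_0=\zeta\Big(b^L-2\sum_ip_i^L\Big)=y_j\gamma.$$

The remaining $T$ layers follow (7). Let $\mathcal Z$ be the same network with every $\epsilon y_i$ replaced by zero. Then

$$\|\mathcal W-\mathcal Z\|^2=LM\epsilon^2\le2M\gamma^2/(D\zeta^2\alpha^2).$$

All layer norms are $O(\alpha)$, all hidden pre-activations have magnitude at least $\gamma$, and the classification margin is 1.

It remains to bound the Jacobians. Within the first $L$ layers, each step acts on the two active units by $\begin{pmatrix}1&0\\\epsilon y_j&1\end{pmatrix}$. Products of these matrices have entries of magnitude at most 1, since $L\epsilon\le1$. The row of an inactive carrier, restricted to the active units, is $(-1,0)$. The step into layer $L+1$ has entries $O(\zeta)$ and occurs at most once in any Jacobian. With Lemma E.1, every Jacobian row has norm $O(\zeta)$. ∎

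## F Proofs for Theorem 4.3 and Corollary 4.4

### F.1 A well-conditioned set of activation patterns

We need activation patterns that can be imposed on a random layer by a small change of weights, and that are well conditioned. Let $b$ be odd, $q=2^b$, $\mathcal C=\{\pm1\}^b$, and $\mathcal C_+=\{i\in\mathcal C:i_1=1\}$. Define

$$\Gamma[i,h]=q^{-1/2}\,\mathbf 1[\langle h,i\rangle>0],\qquad i\in\mathcal C_+,\ h\in\mathcal C.$$

**Lemma F.1.** *$\Gamma$ has a right inverse $R$ with $\|R\|_2\le2b$.*

*Proof.* Write $b=2a+1$. The Fourier coefficient of majority on a set $I$ of size $2j+1$ has magnitude (O'Donnell, 2014, Theorem 5.19)

$$
|\widehat{\rm Maj}(I)|=4^{-a}\binom{2a}a\frac{\binom aj}{\binom{2a}{2j}}=4^{-a}\frac{\binom{2j}j\binom{2a-2j}{a-j}}{\binom aj}.
$$

The second equality follows by expanding factorials. By induction, $\binom{2j}j\ge4^j/\sqrt{4j+1}$. Also $(4j+1)(4a-4j+1)\le b^2$ and $\binom aj\le2^a$. Hence $|\widehat{\rm Maj}(I)|\ge2^{-a}/b$.

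Extend the definition of $\Gamma$ to all $i\in\mathcal C$. On an odd function $v:\mathcal C\to\mathbb R$, it acts by

$$(\Gamma v)(i)=\frac1{2\sqrt q}\sum_h\operatorname{sign}\langle h,i\rangle\,v(h).$$

The characters of odd degree form an orthogonal eigenbasis for the odd functions. Their eigenvalues are $\frac12\sqrt q\,\widehat{\rm Maj}(I)$, of magnitude at least $1/(\sqrt2b)$.

To define $R$, extend a vector on $\mathcal C_+$ to an odd function, which multiplies its norm by $\sqrt2$. Then apply the inverse of this operator. ∎

### F.2 Proof for Theorem 4.3

Let $b$ be the largest odd integer with $q=2^b\le H/2$, so that $q>H/8$. Put $l=\lceil2M/q\rceil\le H/4+1$. We realize every labeling of the $lq/2\ge M$ inputs

$$x_{ij}=(1,\ i/\sqrt b,\ e_j,\ 0,\dots,0)\in\mathbb R^H,\qquad i\in\mathcal C_+,\ j\le l.$$

Each has norm $\sqrt3$. Let $\lambda=C_0\sqrt{\ln H}$ for a large absolute constant $C_0$.

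**The first layer.** Modify $Z_1$ as follows.

- Replace one row by $(1,0,\dots,0)$. This makes a constant unit.
- Index $q$ other units by $h\in\mathcal C$, and call them *gates*. Add $3b\lambda\sqrt{b/H}\,h$ to the weights of gate $h$ on the block $i/\sqrt b$. Add $\Delta[h,j]$, chosen below, to its weight on the coordinate $e_j$.
- Call the remaining units *idle*. Subtract $2\lambda/\sqrt H$ from their weights on the first coordinate.

Apart from $\Delta$, these changes have Frobenius norm $\tilde O(1)$. Let $f_0^1(x)$ be the output of this layer when $\Delta=0$. It depends only on $Z_1$ and $x$.

**The event on the initialization.** With probability at least $1-1/H$, for all layers and all our inputs,

$$
\|Z_d\|_2=O(1),\qquad\|Z_1x_{ij}\|_\infty\le\frac\lambda{\sqrt H},\qquad\|Z_2f_0^1(x_{ij})\|_\infty\le\frac{\lambda\|f_0^1(x_{ij})\|}{\sqrt H}. \tag{8}
$$

The first bound follows from Lemma A.3 and $D\le H$. The others follow from Gaussian tails and a union bound over at most $2H^3$ events, conditioning on $Z_1$ for the third. This event does not involve the labels.

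Fix a $\mathcal Z$ satisfying (8), and a labeling $y$. Note that $\|f_0^1(x_{ij})\|=\tilde O(1)$.

**Storing the labels.** Let $t(x)$ be $q^{-1/2}$ times the sum of the gate outputs, and let $t^0(x)$ be its value when $\Delta=0$. Define

$$\Lambda_{+1}=\gamma(8\mathbb Z+1),\qquad\Lambda_{-1}=\gamma(8\mathbb Z+3).$$

Independently for each $(i,j)$, round $t^0(x_{ij})$ to one of its two neighbors in $\Lambda_{y_{ij}}$, with probabilities that make the change $E[i,j]$ have mean zero. Each change lies in an interval of length $8\gamma$ containing zero. Set $\Delta=RE$, and write $\Delta_j$ for its $j$th column.

For any fixed vector $v$, Hoeffding's inequality and Lemma F.1 give

$$
\Pr\big[|\langle v,\Delta_j\rangle|>b\lambda\gamma\|v\|\big]\le2e^{-\lambda^2/128}.
$$

Let $\Pi_i$ be the coordinate projection onto the gates with $\langle h,i\rangle>0$. Apply this inequality, for every $j$, to all coordinate vectors and to all vectors $\Pi_iz$ with $z$ a row of $Z_2$. There are at most $2H^3$ events. Apply Lemma A.3 to $E$ as well. Some outcome of the rounding then satisfies

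$$
|\Delta[h,j]|\le b\lambda\gamma,\qquad|\langle z,\Pi_i\Delta_j\rangle|=O(b\lambda\gamma),\qquad\|\Delta\|_2=O(b\gamma\sqrt H)=\tilde O(1) \tag{9}
$$

for all $h,i,j,z$. Fix this outcome. Its Frobenius norm satisfies

$$\|\Delta\|^2=O(b^2\gamma^2lq)=\tilde O(M\gamma^2+1).$$

The pre-activation of gate $h$ on $x_{ij}$ is

$$\frac{3b\lambda}{\sqrt H}\langle h,i\rangle+(Z_1x_{ij})[h]+\Delta[h,j].$$

Since $b$ is odd, $|\langle h,i\rangle|\ge1$. By (8), (9) and $\gamma\le H^{-1/2}$, this pre-activation has the sign of $\langle h,i\rangle$ and magnitude at least $H^{-1/2}$. The same holds when $\Delta=0$. Idle units have pre-activation at most $-H^{-1/2}$. Therefore

$$f^1(x_{ij})=f_0^1(x_{ij})+\Pi_i\Delta_j,\qquad t(x_{ij})=t^0(x_{ij})+(\Gamma RE)[i,j]\in\Lambda_{y_{ij}}.$$

Moreover, $0\le t(x_{ij})\le\|f^1(x_{ij})\|=\tilde O(1)$.

**Reading the labels.** Using this last bound, choose an integer $k\ge2$, depending only on $H$ and $\gamma$, such that $t\le2^{k+1}\gamma=\tilde O(1)$ on all inputs. Then $k=O(\ln(1/\gamma))$. Put $t_k=t$.

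Layers $2,\dots,k$ correspond to $r=k,\dots,2$. Each has a constant unit and two *folding units*, with pre-activations $\pm(t_r-2^r\gamma)$. The outputs of the folding units sum to

$$t_{r-1}:=|t_r-2^r\gamma|\in[0,2^r\gamma],$$

so the next layer can compute $t_{r-1}$ linearly. Every $t_r/\gamma$ is an odd integer. Thus all folding pre-activations have magnitude at least $\gamma$.

For $r\ge3$, a fold preserves the residue of $t_r/\gamma$ modulo 8 up to sign. Hence $t_2/\gamma\in\{1,7\}$ if $y_{ij}=1$, and $t_2/\gamma\in\{3,5\}$ otherwise. The last fold gives $t_1=3\gamma$ or $t_1=\gamma$, respectively.

Layer $k+1$ contains a constant unit and the signal $s_0=t_1-2\gamma=y_{ij}\gamma$. The remaining layers follow (7). For $C$ large enough, there are at least $\log_2(1/\gamma)$ of them. This proves property 3.

**Placing these units in the random network.** In layers $d\ge2$, call the constant, folding and signal units *working*, and the other hidden units idle. Each layer has at most three working units.

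In $Z_2$, overwrite the three working rows by their prescribed values, which have norm $\tilde O(1)$. By (8) and (9), every other row $z$ satisfies

$$|\langle z,f^1(x_{ij})\rangle|=\tilde O(H^{-1/2}).$$

Subtract a sufficiently large $\tilde O(H^{-1/2})$ from its weight on the constant unit. Its pre-activation is then at most $-H^{-1/2}$ on every input.

For $d\ge3$, the idle units of layer $d-1$ output zero. We therefore overwrite only the columns of $Z_d$ that leave working units. Working units and outputs receive their prescribed weights. Each idle unit receives weight $-H^{-1/2}$ from the constant unit and zero from the other working units. This proves property 4.

The rows and columns of $Z_d$ have norm $O(1)$, by (8). So every matrix after the first changes by $\tilde O(1)$ in Frobenius norm. Together with the bounds on $\Delta$, this proves property 1 and gives $\|W_d\|_2=\tilde O(1)$ for all $d$. All layer norms are $\tilde O(1)$ by construction.

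**The Jacobians.** In a hidden layer $d\ge2$, only the constant unit and at most one other unit are active. On these coordinates, a step from a folding layer into the next folding layer, or into $s_0$, has the form

$$\begin{pmatrix}1&0\\\beta&w\end{pmatrix},\qquad|w|\le1,\quad|\beta|\le2^r\gamma,$$

where $r$ indexes the destination layer and $r=1$ for $s_0$. Any product of consecutive such steps has entries of magnitude at most $1+\sum_{r\le k}2^r\gamma=\tilde O(1)$.

Lemma E.1 covers the later steps. Hence $\|A_dJ^{d/d'}\|_2=\tilde O(1)$ for $2\le d'\le d<D$. All remaining cases follow from

$$J^{d/d'}=W_dA_{d-1}J^{(d-1)/d'}\quad(d>d'),\qquad J^{d/1}=J^{d/2}W_2A_1\quad(d\ge2).$$

This completes property 2. ∎

### F.3 Proof for Corollary 4.4

Apply Theorem 4.3 with $\gamma=1/H$, $M=\lfloor H^2/64\rfloor$ and $D=\lceil C\ln H\rceil$. Let $\mathcal D$ be uniform on the $M$ inputs, with any fixed labels.

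Given a sample, choose the network that realizes the true labels on the sampled inputs and the opposite labels elsewhere. Its training margin is 1, and its test error is at least $1-m/M\ge0.99$.

Its depth, its distance from initialization, and all its layer, weight and Jacobian norms in (1) are $\tilde O(1)$. The four terms other than $\mathcal B_{\rm preact}$ are therefore $\tilde O(1)$. By property 4, the third smallest and the median pre-activation magnitudes are at least $H^{-1/2}$. The modified $\mathcal B_{\rm preact}$ is thus also $\tilde O(1)$, and (1) becomes $\tilde O(\sqrt{H/m})$. ∎
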